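# Energy Barriers Above and Below the Threshold in Mixed Spherical Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ros, Biroli and Cammarota found that in the pure spherical $p$-spin model the lowest barrier around a minimum lies below the threshold energy, and shrinks to zero as the minimum approaches the threshold. They expected this to be generic. We study how far it extends to mixed models with finitely many orders $p\ge3$. Weight each order by its share of the gradient variance, and let $\bar p$ and $v>0$ be the mean and variance of $p$. If $v<(\bar p-1)(\bar p-2)$, the barrier for leaving a small fixed cap around a typical minimum vanishes as the cube of the distance to the threshold, with an explicit prefactor. If $v>(\bar p-1)(\bar p-2)$, it stays bounded away from zero, so every escape from a typical minimum just below the threshold passes above it. Here "typical" and "threshold" refer to mean numbers of stationary points. For two explicit families close to the 3-spin model, we also prove these behaviors with high probability over the disorder. Finally, we construct models with a one-step replica symmetry breaking ground state in which even the lowest saddle attached to the global minimum lies extensively above the threshold.

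---

The landscape of a mean-field glass has a threshold energy $\epsilon_{\rm th}$. Minima dominate below it, and saddles of extensive index dominate above it. A theory of activated dynamics has to decide whether a system trapped in a minimum must climb back to this level in order to leave.

For the pure spherical $p$-spin model, Ros, Biroli and Cammarota [1] counted the stationary points around a minimum of energy $\epsilon_0<\epsilon_{\rm th}$. They found that the lowest barrier is below $\epsilon_{\rm th}$ and that it disappears as $\epsilon_0\to\epsilon_{\rm th}$. They also proposed that this scenario is common to mean-field models of the glass transition.

Later work on the pure model treated rare saddles, instantons and interpolating paths [2–5]. In mixed models, relaxation is known to differ from the pure case [6]. The closest work to ours is by Kent-Dobias [7], who extended the calculation of [1] to mixed models with replicas. Around stable minima he recovered the picture of [1]. He also found that marginal minima are separated by extensive barriers, except at the threshold. Rigorous work has given spectral gap bounds [8] and counts of stationary points [9–11]. To our knowledge, it has not located the escape barrier of a mixed model relative to the threshold.

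Here we find the boundary beyond which barriers no longer vanish at the threshold, and we compute them on the side where they do. We then give a counterexample to the statement about the lowest saddle. Proofs are in the Supplemental Material (SM).

Configurations lie on the unit sphere of $\mathbb R^N$. The energy density is $-H$, where
$$
H(x)=N^{-1/2}\sum_{p\ge3}\sqrt{a_p}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.
$$
The $J$'s are independent standard Gaussians and the sum over $p$ is finite. Thus $\mathbb E\,H(x)H(x')=\xi(x\cdot x')/N$, with $\xi(q)=\sum a_pq^p$.

We choose units such that $\xi'(1)=1$, so the weights $pa_p$ form a probability distribution on the orders. Let $\bar p$ and $v$ be its mean and variance, and set
$$
\mu=\xi''(1)=\bar p-1,\qquad \nu=\xi'''(1)=v+\mu(\mu-1),\qquad \Gamma=(1+\mu)\xi(1)-1 .
$$
The model is *mixed* if $v>0$. In that case $\Gamma>0$, by Jensen's inequality.

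Below the threshold, the energy and the annealed complexity [9] can be parametrized by $0<\chi\le\mu^{-1/2}$. With $y=1/\chi-\chi$, they read
$$
\epsilon_0=-y\,\xi(1)-\chi,\qquad \Sigma=\tfrac12\left[\chi^2-1-\log\chi^2-y^2\xi(1)\right].\tag{1}
$$
The energy increases with $\chi$. At $\chi=\mu^{-1/2}$ it reaches the usual threshold [6,7,9],
$$
\epsilon_{\rm th}=-\frac{1+(\mu-1)\xi(1)}{\sqrt\mu}.
$$

Let $\mathcal C(\epsilon_0,\eta)$ be the set of stationary points with energy density within $\eta$ of $\epsilon_0$. Its mean size is at least $e^{N\Sigma-o(N)}$. We call a property *typical* if, for some $c,\eta>0$ and all large $N$, the mean number of points of $\mathcal C(\epsilon_0,\eta)$ that lack it is at most $e^{N(\Sigma-c)}$. This corresponds to the annealed average over the reference minimum used in [1]. For $\epsilon_0<\epsilon_{\rm th}$, being a minimum is typical.

For a minimum $\sigma$ and $0\le q<1$, the barrier to overlap $q$ is
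$$
\Delta_q(\sigma)=\inf_\gamma\ \max_{x\in\gamma}\ [H(\sigma)-H(x)],
$$
where $\gamma$ ranges over all continuous paths on the sphere from $\sigma$ to $\{x\cdot\sigma\le q\}$. Such a path may cross any number of saddles.

Our estimates use one explicit function. For $0<q<1$, let $z(q)\in(q^2,1)$ be the unique solution of
$$
(z-q^2)\,\xi''(z)=\xi'(z)-\xi'(q)^2 ,\tag{2}
$$
and put $b(q)=\sqrt{\xi''(z(q))}$. Define
$$
V(q)=\int_q^1\left(\frac{\xi'(r)}{\chi}-r\,b(r)\right)\left(1-\frac{\chi\,\xi''(r)}{b(r)}\right)dr .\tag{3}
$$

**Proposition 1.** *Let the model be mixed, and let $\epsilon_0<\epsilon_{\rm th}$, $0\le q<1$ and $\delta>0$. Typical minima of energy $\epsilon_0$ satisfy*
$$
\max_{\max(q,1/2)\le r\le1}\left[V(r)-C(1-r)^5\right]-\delta\ \le\ \Delta_q\ \le\ \max_{q\le r\le1}V(r)+\delta ,
$$
*where $C$ depends only on $\xi$. The upper bound is achieved by a path that ends at energy at most $\epsilon_0+V(q)+\delta$. Any two typical minima of energy $\epsilon_0$ are joined by a path of energy at most $\epsilon_0+\max_{[0,1]}V+\delta$.*

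The lower bound comes from the zero-temperature Franz–Parisi (FP) potential [12]. The upper bound comes from a continuous family of Hessian descents [13]. The second factor in (3) is always positive, so the first factor decides the shape of $V$.

**Theorem 2.** *Let the model be mixed.*

*(a) Suppose $v>\mu(\mu-1)$. For each $q\in[0,1)$ there is $B>0$ such that typical minima of every energy $\epsilon_0<\epsilon_{\rm th}$ have $\Delta_q\ge B$. In particular, for $\epsilon_{\rm th}-B<\epsilon_0<\epsilon_{\rm th}$, every path to overlap $q$ rises strictly above the threshold.*

*(b) Suppose $v<\mu(\mu-1)$. There is $q_0<1$ such that, for each $q\in[q_0,1)$ and all $\epsilon_0<\epsilon_{\rm th}$ close enough to the threshold, typical minima have*
$$
\Delta_q=A\,(\epsilon_{\rm th}-\epsilon_0)^3+O\!\left((\epsilon_{\rm th}-\epsilon_0)^4\right),\tag{4}
$$
*where*
$$
A=\frac{\mu^2(4\rho-3w)}{6\,\Gamma^3(\rho-w)^2},\qquad w=\frac v\mu,\qquad \rho=\frac1\mu\sqrt{\frac{v\nu}{2}} .
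$$
*A path with this barrier stays below the threshold and leads to a deeper minimum.*

*(c) Suppose $\xi'(x)=(1-\beta)x^{p-1}+\beta x^{P-1}$, with $3\le p<P$, $0<\beta<1$ and $2\beta(P-p)^2\le(p-1)(p-2)$. Then (b) holds with $q_0=0$. For $\epsilon_0$ close enough to the threshold, any two typical minima of energy $\epsilon_0$ are joined by a path whose barrier is at most the right side of (4).*

Part (c) covers every $3+4$ model. An example of (a) is the $3+11$ model with $\beta=1/8$, which has $\mu=3$ and $v=7$. In case (b), the FP potential gives the true escape barrier to leading order.

The criterion can also be read as a comparison, at the threshold, between the Parisi parameter $y$ and the value $\nu/(2\mu^{3/2})$ associated with full replica symmetry breaking. Comparisons of this kind are familiar from the statics and aging of mixed models; see for instance [14]. What is new here is their consequence for barriers.

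Both behaviors occur in individual samples of models that are close to the pure one. We say that the ground state is 1RSB if the zero-temperature variational problem, Eq. (S6) below, has a one-step minimizer.

**Proposition 3.** *Let $\xi'(x)=(1-\beta)x^2+\beta x^{P-1}$, with $\beta=3/(P-3)^2$ or $\beta=1/(P-3)^2$, and let $P$ be large. The first choice falls under Theorem 2(a) and the second under Theorem 2(c). Both ground states are 1RSB.*

*For $\epsilon_0<\epsilon_{\rm th}$ close enough to the threshold, $\Sigma>0$. With probability tending to one, each typical property then holds for all but an exponentially small fraction of $\mathcal C(\epsilon_0,\eta)$, for small $\eta$.*

As $P\to\infty$, both covariances converge in $C^2([0,1])$ to that of the 3-spin model. The vanishing of barriers at the threshold is therefore unstable under such perturbations.

Theorem 2(a) leaves room for low saddles that lead only to nearby minima. The optimal barrier of [1] is the lowest saddle, wherever it leads. The next result shows that this saddle can also lie above the threshold.

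**Theorem 4.** *Fix $p\ge3$, and let $\epsilon_{\rm gs}$ be the ground-state energy of the pure model $x^p/p$. There are $B>0$ and $\mu>p-1$ such that the models*
$$
\xi_P'(x)=(1-\beta)x^{p-1}+\beta x^{P-1},\qquad \beta=\frac{\mu-p+1}{P-p},
$$
*have the following properties.*

*(i) Their thresholds converge to some $\epsilon_\infty>\epsilon_{\rm gs}$ as $P\to\infty$, and their ground states are 1RSB for large $P$.*

*(ii) Call a stationary point solitary if its connected component in $\{-H\le\epsilon_{\rm th}+B\}$ contains no other stationary point. Fix $\epsilon_1\in(\epsilon_{\rm gs},\epsilon_\infty)$, and then fix $P$ large enough. With probability tending to one as $N\to\infty$, there are exponentially many stationary points below $\epsilon_1$, and all but an exponentially small fraction are solitary minima. Every global minimum is solitary.*

The idea is that a weak interaction of very high order hardly changes the energy or its gradient on the sphere, so the wells keep their depth. It does widen the Hessian spectrum, and this pulls the threshold down into the wells. The effect resembles the instability of high-lying states in Ising models [15].

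In conclusion, barriers that vanish at the threshold persist throughout the mixed models with $v<(\bar p-1)(\bar p-2)$, and fail when the inequality is reversed. A 1RSB ground state does not ensure even one adjacent saddle below the threshold. We have not treated the case of equality, or the escape barrier of the pure model itself. For general mixtures, Theorem 2 concerns mean counts; Sec. E gives a one-variable criterion for passing to individual samples.

## Supplemental Material

Section A sets up the count of stationary points. Sections B and C prove the two bounds of Proposition 1, and Sec. D deduces Theorem 2. Sections E and F prove Proposition 3 and Theorem 4, except for the 1RSB property, which is checked in Sec. G.

We work with the depth $u=-\epsilon_0$, so minima of the energy are local maxima of $H$. The constants $c,C$ never depend on $N$. "With high probability" means with probability tending to one.

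### A. Kac–Rice formula and typical minima

We recall standard facts [9–11,16]. At a point $\sigma$, let $\lambda=\sigma\cdot\nabla H(\sigma)$, and let $G$ be the restriction of $\nabla^2H(\sigma)$ to $\sigma^\perp$. The Riemannian Hessian is $G-\lambda$. The pair $(H(\sigma),\lambda)$, the tangential gradient $\nabla_\perp H(\sigma)$ and $G$ are independent. The matrix $G$ is GOE with edge $2\sqrt{\xi''(1)}$. The pair has covariance $\mathsf C/N$, where
$$
\mathsf C=\begin{pmatrix}\xi(1)&\xi'(1)\\ \xi'(1)&\xi'(1)+\xi''(1)\end{pmatrix}.
$$

The mean number of stationary points with a rotation-invariant property $\mathcal B$ is
$$
e^{\frac N2(1-\log\xi'(1))+o(N)}\ \mathbb E\left[|\det(G-\lambda)|\,1_{\mathcal B}\ \middle|\ \nabla_\perp H(\sigma)=0\right].\tag{S1}
$$
This formula also holds when the mixture has linear and quadratic terms.

Uniformly in $\lambda$, one has $(\mathbb E\det(G-\lambda)^2)^{1/2}\le e^{N\Omega(\lambda)+o(N)}$, where $\Omega$ is the logarithmic potential of the semicircle law. The function $\Omega$ is even and $C^1$. It equals $\lambda^2/(4\mu)$ plus a constant on the support, and it is concave on each side of the support. For $\chi\le\mu^{-1/2}$,
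$$
\Omega(1/\chi+\mu\chi)=\tfrac12\mu\chi^2-\log\chi,\qquad \Omega'(1/\chi+\mu\chi)=\chi .\tag{S2}
$$
The top eigenvalue of $G$ exceeds the edge by a fixed amount with probability at most $e^{-cN}$. Any fixed-rank top eigenvalue falls short of the edge by a fixed amount with probability at most $e^{-cN^2}$.

Let $\mathbb P_{u,\lambda}$ be the law conditioned on $H(\sigma)=u$, on $\lambda$, and on $\nabla_\perp H(\sigma)=0$. For a mixed model, Cauchy–Schwarz bounds (S1) by
$$
e^{o(N)}\!\int e^{NS(u,\lambda)}\,\mathbb P_{u,\lambda}(\mathcal B)^{1/2}\,du\,d\lambda,\qquad S=\tfrac12+\Omega(\lambda)-\tfrac12(u,\lambda)\mathsf C^{-1}(u,\lambda)^T .\tag{S3}
$$

Since $(\mathsf C^{-1})_{22}\ge1/(1+\mu)>1/(2\mu)$, the function $S$ is strongly concave in $\lambda$. For $u$ given by (1), set $\lambda(u)=1/\chi+\mu\chi$. Then $(u,\lambda(u))^T=\mathsf C(y,\chi)^T$, so (S2) shows that $\lambda(u)$ is the maximizer and that the maximum is $\Sigma$. Hence
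$$
S(u,\lambda)\le\Sigma(u)-c_\mu(\lambda-\lambda(u))^2,\qquad \Sigma'(u)=-y,\tag{S4}
$$
where $c_\mu>0$ depends only on $\mu$.

It follows that a property is typical at depth $u$ whenever it fails with $\mathbb P_{u',\lambda'}$-probability at most $e^{-cN}$, uniformly for $(u',\lambda')$ near $(u,\lambda(u))$. For example, below the threshold $g=(\lambda(u)-2\sqrt\mu)/2$ is positive, and typically $G-\lambda\preceq-g$.

We also use two uniform estimates. For every $K$ there is $C$ such that, for every $\delta>0$ and large $N$, the following hold on the ball $|m|\le2$ with probability at least $1-e^{-KN}$:

- **(U1)** The derivatives of $H$ of order at most three have operator norm at most $C$.
- **(U2)** The sixth largest eigenvalue of $\nabla^2H(m)$ is at least $2\sqrt{\xi''(|m|^2)}-\delta$.

(U1) is the usual bound on the norm of a Gaussian tensor. For (U2), which goes back to [13], note that the restriction of $\nabla^2H(m)$ to $m^\perp$ is GOE with edge $2\sqrt{\xi''(|m|^2)}$. Apply the $e^{-cN^2}$ bound on a net of size $e^{O(N)}$, and extend to the ball by (U1).

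Almost surely $H$ is Morse on the sphere, so Bézout's theorem allows at most $2(\deg\xi)^N$ stationary points. By taking $K$ large, we may therefore assume (U1) and (U2) when proving that a property is typical.

### B. The landscape at fixed overlap

#### 1. Conditional law

Expand $H(q\sigma+x)$ in powers of $x\perp\sigma$. Terms of different degrees are independent. Conditioning on $(H(\sigma),\lambda)$ affects only degree zero, and conditioning on the gradient affects only degree one.

The covariances of $H(q\sigma)$ with $H(\sigma)$ and $\lambda$ are $\xi(q)/N$ and $q\xi'(q)/N$. Under $\mathbb P_{u,\lambda(u)}$, it therefore has variance $O(1/N)$ and mean
$$
M(q)=y\,\xi(q)+\chi\,q\,\xi'(q).
$$
The mean is continuous in the conditioned values. So $|H(q\sigma)-M(q)|\le\delta$ is typical for each fixed $q$ and $\delta$.

The vectors $\nabla_\perp H(q\sigma)$ and $\nabla_\perp H(\sigma)$ have cross-covariance $\xi'(q)I/N$. Thus $\widehat H(x)=H(q\sigma+x)-H(q\sigma)$ is conditionally centered, with
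$$
N\,\mathbb E\,\widehat H(x)\widehat H(x')=\xi(q^2+x\cdot x')-\xi(q^2)-\xi'(q)^2\,x\cdot x' .\tag{S5}
$$
Its linear term has coefficient $h^2=\xi'(q^2)-\xi'(q)^2$. This is the variance of $q^{p-1}$ under the weights $pa_p$, and it is positive for $0<q<1$.

Consider the left side of (2) minus the right side, as a function of $z$. It equals $-h^2$ at $z=q^2$, and its derivative $(z-q^2)\xi'''(z)$ is positive for $z>q^2$. At $z=1$ it is at least $\mu(1-q^2)-1+q^{2\mu}>0$. So $z(q)$ is well defined and smooth, and
$$
h^2=\int_{q^2}^{z(q)}(r-q^2)\,\xi'''(r)\,dr .
$$
It extends continuously to $z(0)=0$ and $z(1)=1$.

Define
$$
D(q)=M(q)+(z(q)-q^2)\,b(q)+\int_{z(q)}^1\sqrt{\xi''} .
$$
The last two terms are the algorithmic threshold [17] of the model (S5). Differentiating (2) gives $(z-q^2)\xi'''(z)z'=2qb^2-2\xi'(q)\xi''(q)$. Also $M'=\xi'/\chi+\chi q\xi''$. Hence
$$
D'(q)=\frac{\xi'(q)}\chi+\chi q\,\xi''(q)-qb-\frac{\xi'(q)\xi''(q)}{b},
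$$
which factors into the integrand of (3). Since $D(1)=u$, we obtain $V=u-D$.

The second factor in (3) is positive because $\xi''(q)^2\le\xi''(q^2)\,\xi''(1)<b^2/\chi^2$.

#### 2. Lower bound in Proposition 1

We use the zero-temperature Crisanti–Sommers formula [18,19]. For a mixture $\tilde\xi$ with degrees at least two and an external field $\tilde h$, the maximum on the sphere converges to
$$
\min_\phi\ \frac12\left[\tilde h^2\phi(0)+\int_0^1\left(\tilde\xi''\phi+\frac1\phi\right)\right],\tag{S6}
$$
where $\phi$ ranges over positive, nonincreasing, concave functions.

The linear term in (S5) is independent of the rest, and its norm concentrates. By rotation invariance it acts as an external field. After rescaling, the limiting maximum of $\widehat H$ on $|x|^2=1-q^2$ is at most
$$
\frac12\left[h^2\phi(q^2)+\int_{q^2}^1\left(\xi''\phi+\frac1\phi\right)\right]
$$
for any such function $\phi$ on $[q^2,1]$.

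Let $\psi=(\xi'')^{-1/2}$. Take $\phi=\psi(z)$ on $[q^2,z]$, and let $\phi$ be the chord of $\psi$ on $[z,1]$. By (2), the bound equals
$$
D(q)-M(q)+\frac12\int_z^1\frac{(\phi-\psi)^2}{\phi\,\psi^2}.
$$
For $q\ge1/2$ we have $|\phi-\psi|\le C(1-q)^2$ on $[z,1]$. The last term is then at most $C(1-q)^5$.

By Gaussian concentration, for each fixed $r\in[1/2,1)$ it is typical that
$$
\max_{x\cdot\sigma=r}H(x)\le D(r)+C(1-r)^5+\delta/2 .
$$
A path to overlap $q$ meets every overlap $r\ge q$. Choosing the best $r$, and taking $\eta\le\delta/2$, proves the lower bound. ∎

### C. Construction of the escape paths

For $|m|\le2$ put
$$
F(m)=H(m)+\int_{|m|^2}^1\sqrt{\xi''}.
$$
This function equals $H$ on the sphere, and it is Lipschitz under (U1). We first build a path inside the ball along which $F$ is large, and then lift it to the sphere.

#### 1. A path inside the ball

We use Theorem 1.1 of [20]. Let $\tilde\xi$ be a nonlinear mixture, with a linear term allowed, such that $\tilde\xi''(1)<\tilde\xi'(1)$. Then with high probability the field has only two stationary points, and its maximum converges to $\sqrt{\tilde\xi'(1)}$.

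Consider the slice $\{m:\ m\cdot\sigma=q,\ |m|^2=z\}$, and put $s=z-q^2$. By (S5), the model on this slice has
$$
\tilde\xi'(1)=s\,[\xi'(z)-\xi'(q)^2],\qquad \tilde\xi''(1)=s^2\xi''(z).
$$
The theorem therefore applies when $q^2<z<z(q)$. For $z$ close enough to $z(q)$, the following are typical:

1. The maximum of $F$ on the slice is at least $D(q)-\delta$.
2. Every point $m$ of the slice is joined to a maximizer by a path in the slice on which $F\ge F(m)-\delta$.

The first statement follows from (2) and Gaussian concentration. For the second, consider
$$
\Lambda=\sup_{m,m'}\left[\min\{F(m),F(m')\}-\sup_{\gamma:m\to m'}\min_\gamma F\right],
$$
with points and paths in the slice. If there is only one local maximum, all superlevel sets are connected, so $\Lambda=0$. The median of $\Lambda$ is thus zero. Moreover, $\Lambda$ is 2-Lipschitz in the supremum norm of $\widehat H$. Gaussian concentration gives $\mathbb P(\Lambda\ge\delta)\le e^{-cN}$.

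Now fix a target overlap $q>0$. Choose a grid $1>q_1>\dots>q_k=q$ and a slice as above for each $q_i$. Let $m_i$ be the maximizer on slice $i$.

Join $\sigma$ to $m_1$ by a segment. From $m_i$, follow a segment to the point of slice $i+1$ that has the same direction in $\sigma^\perp$. Then move within that slice to $m_{i+1}$.

The function $z(\cdot)$ is uniformly continuous. If $q_1$ is close to one, the grid is fine, and each squared radius is close to $z(q_i)$, then $F$ changes by at most $\delta$ on every segment. These choices do not depend on $N$. We obtain, typically, a path on which
$$
F\ge\min_{[q,1]}D-3\delta,
$$
and which ends at overlap $q$ with $F\ge D(q)-\delta$.

For the target $q=0$, take $q_k$ small and append a short segment to the origin, where $F(0)=D(0)$.

#### 2. Lifting to the sphere

The next lemma makes the Hessian descent of [13] continuous in a parameter.

**Lemma.** *Assume (U1) and (U2). Let $m(\tau)$, $0\le\tau\le1$, be a continuous path in the closed unit ball. Let $\sigma$ be a unit vector and $\theta>0$. There is a continuous path $x(\tau)$ on the sphere such that*
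$$
H(x(\tau))\ge F(m(\tau))-\delta,\qquad |(x(\tau)-m(\tau))\cdot\sigma|\le\theta,
$$
*and $x(\tau)=m(\tau)$ whenever $|m(\tau)|=1$.*

*Proof.* Fix a large integer $k$, and then a small $\theta'>0$. Put $r(\tau)=(1-|m(\tau)|^2)/k$. We apply the following step $k$ times, keeping the same function $r$.

Partition $[0,1]$ at points $\tau_i$ so that the current path $m$ varies by at most $\theta'$ on each interval. Choose successively unit vectors $n_i$ in the span of the top six eigenvectors of $\nabla^2H(m(\tau_i))$. Require $n_i$ to be orthogonal to the five vectors
$$
\sigma,\quad m(\tau_i),\quad \nabla H(m(\tau_i)),\quad n_{i-1},\quad \nabla^2H(m(\tau_i))\,n_{i-1},
$$
omitting the last two for $i=0$.

On $[\tau_{i-1},\tau_i]$, let $n(\tau)$ follow the quarter circle from $n_{i-1}$ to $n_i$. The last orthogonality condition removes the cross term in the Hessian form. The function $\sqrt{\xi''(|m|^2)}$ is Lipschitz in $m$. Therefore, for all $\tau$,
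$$
|n\cdot m|+|n\cdot\nabla H(m)|\le C\theta',\qquad n\cdot\nabla^2H(m)\,n\ge2\sqrt{\xi''(|m|^2)}-\delta-C\theta' .
$$

Replace $m$ by $m'=m+\sqrt r\,n$. Then $m'\cdot\sigma=m\cdot\sigma$ and $|m'|^2=|m|^2+r+O(\theta')$. Taylor's formula gives
$$
F(m')\ge F(m)-r\delta/2-C(r^{3/2}+\theta').
$$

After $k$ steps the squared norm is $1+O(k\theta')$, and we normalize. The total loss is at most $\delta/2+Ck^{-1/2}+Ck\theta'$, and the overlap changes by $O(k\theta')$. Points with $r(\tau)=0$ never move. Taking $k$ large and then $\theta'$ small completes the proof. ∎

Apply the lemma to the path of Sec. C1, and append an arbitrarily short arc to reach overlap exactly $q$. After renaming $\delta$, this proves the upper bound in Proposition 1 and the claim about the endpoint.

For two typical minima, concatenate their paths at the origin and lift the result. Both endpoints lie on the sphere, so they stay fixed. This completes the proof of Proposition 1. ∎

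### D. Expansion near the threshold

Write $q=1-t$ and $\chi=(1-\zeta)/\sqrt\mu$. Since $h^2=vt^2+O(t^3)$, the integral identity of Sec. B1 gives $z-q^2=t\sqrt{2v/\nu}+O(t^2)$. Consequently
$$
b=\sqrt\mu\,\left[1-(\nu/\mu)t+\rho t\right]+O(t^2).
$$
Using $\nu/\mu=w+\mu-1$, the two factors in (3) become
$$
\sqrt\mu\,[\zeta-(\rho-w)t]\qquad\text{and}\qquad\zeta+\rho t,
$$
each up to $O((\zeta+t)^2)$. Integrating,
$$
V(1-t)=\sqrt\mu\left[\zeta^2t+\tfrac12w\zeta t^2-\tfrac13\rho(\rho-w)t^3\right]+O\!\left(t(\zeta+t)^3\right).\tag{S7}
$$
The sign of $\rho-w$ is the sign of $\nu-2v=\mu(\mu-1)-v$.

*Proof of Theorem 2(a).* Here $\rho<w$. At $\zeta=0$, Eq. (S7) shows that $V(r)-C(1-r)^5>0$ for some $r\in(\max(q,\frac12),1)$. Call this number $2B$.

The function $V(r)$ depends on $\chi$ only through $u-M(r)$, so
$$
\partial_\chi V(r)=\int_r^1\left[x\,\xi''(x)-\xi'(x)/\chi^2\right]dx\le0 .
$$
The inequality holds because $x\xi''(x)/\xi'(x)$ is increasing and equals $\mu\le\chi^{-2}$ at $x=1$. Thus $V(r)$ can only grow when $\epsilon_0$ is lowered. Apply Proposition 1 with $\delta=B$. ∎

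*Proof of Theorem 2(b).* Now $\rho>w$. By (S7), there are $L,t_0>0$ such that $V(1-t)\le-ct^3$ for $L\zeta\le t\le t_0$. Set $q_0=1-t_0$.

For $t\le L\zeta$, the error in (S7) and the correction $Ct^5$ are both $O(\zeta^4)$. The cubic polynomial is maximal at $t=\zeta/(\rho-w)$. For fixed $q\in[q_0,1)$ and small $\zeta$, both bounds of Proposition 1, with $\delta=\zeta^4$, therefore equal
$$
\sqrt\mu\ \frac{4\rho-3w}{6(\rho-w)^2}\ \zeta^3+O(\zeta^4).
$$
Equation (1) gives $\epsilon_{\rm th}-\epsilon_0=\Gamma\zeta/\sqrt\mu+O(\zeta^2)$, and (4) follows.

Finally, $V(q)\le-c(1-q)^3$. So the path ends below $\epsilon_0$, and it can be continued downhill to a deeper minimum. ∎

*Proof of Theorem 2(c).* Put $\alpha=1-\beta$ and $d=P-p$. Then $v=\alpha\beta d^2<\mu(\mu-1)$, so part (b) applies.

We claim that at $\zeta=0$ the first factor in (3) is negative on $(0,1)$. Equivalently, $\xi''(z)>\mu\,\xi'(q)^2/q^2$.

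Let $X=q^{p-2}$ and $Y=q^{P-2}$, so that $h^2=q^2\alpha\beta(X-Y)^2$. Since $\xi'''$ is nondecreasing, the integral identity of Sec. B1 gives
$$
h^2\le\frac{[\xi''(z)-\xi''(q^2)]^2}{2\,\xi'''(q^2)} .
$$
Also $q^2\xi'''(q^2)>\alpha(p-1)(p-2)X^2\ge2\alpha\beta d^2X^2$. Hence
$$
\xi''(z)-\xi''(q^2)>2\alpha\beta d\,X(X-Y).
$$
On the other hand,
$$
\mu\,\frac{\xi'(q)^2}{q^2}-\xi''(q^2)\le\mu(\alpha X^2+\beta Y^2)-\xi''(q^2)=\alpha\beta d\,(X^2-Y^2).
$$
Since $X+Y\le2X$, the claim follows.

Thus $V<0$ on $[0,1)$ at $\zeta=0$. By continuity, $V\le-c$ on $[0,1-t_0]$ for small $\zeta$. The proof of (b) now applies to every $q\in[0,1)$. The statement about two minima follows from the last part of Proposition 1. ∎

### E. From the annealed to the quenched count

For $|q|<1$ put $a=\xi'(q)$ and $R=(1-a^2)/(1-q^2)$. Define
$$
\Phi(q)=y^2\left[\xi(q)-\tfrac12\xi(q^2)-\tfrac12a^2(1-q^2)\right]+y\chi\,a(q-a)+\tfrac12\left[\chi^2(R-1)-\log R\right].
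$$

**Lemma.** *Let the model be mixed, with $\epsilon_0<\epsilon_{\rm th}$, $\Sigma>0$ and $\Phi\le0$ on $[0,1)$. For every $\eta>0$, with high probability $|\mathcal C(\epsilon_0,\eta)|\ge e^{N\Sigma-o(N)}$.*

By Markov's inequality, each typical property then holds with high probability for all but an exponentially small fraction of $\mathcal C(\epsilon_0,\eta)$, for small $\eta$. The proof is a truncated moment argument in the spirit of [21].

#### 1. Proof of the lemma

*Local maxima at fixed overlap.* Let $\tilde\xi,\tilde\xi',\tilde\xi''$ be the values at one of the mixture (S5) on $|x|^2=s=1-q^2$, and of its derivatives:
$$
\tilde\xi=\xi(1)-\xi(q^2)-a^2s,\qquad \tilde\xi'=s(1-a^2),\qquad \tilde\xi''=s^2\mu .
$$
We apply (S1) to the local maxima with $\widehat H\ge\ell$.

At a local maximum, $\lambda$ is at least the top eigenvalue of $G$. Values of $\lambda$ a fixed distance below the edge therefore contribute $e^{-cN^2}$. Above the edge, bound $\Omega$ by its tangent of slope $\tilde\chi=\chi/s\le(\tilde\xi'')^{-1/2}$:
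$$
\Omega(\lambda)\le\tilde\chi\lambda-\tfrac12\tilde\xi''\tilde\chi^2-\log\tilde\chi-1 .
$$
Bound the indicator of $\widehat H\ge\ell$ by $e^{Ny(\widehat H-\ell)}$, and evaluate the Gaussian expectation. The exponential rate of the mean count is at most
$$
\tfrac12\left[y^2\tilde\xi+2y\tilde\chi\tilde\xi'+\tilde\chi^2\tilde\xi'-1-\log(\tilde\chi^2\tilde\xi')\right]-y\ell .
$$
For $\ell=u-M(q)-3\delta$, this expression equals
$$
\Sigma+\Phi(q)+3y\delta .\tag{S8}
$$

*Neighbors of a typical minimum.* Call a point of $\mathcal C(\epsilon_0,\eta')$ *stiff* if its Riemannian Hessian is at most $-g$, with $g$ as in Sec. A. Here $\eta'\le\delta$ is small.

By (U1), there is a fixed $r>0$ such that $H$ has second derivative at most $-g/2$ along geodesics from a stiff point, up to distance $r$. Stiff points are therefore at least $r$ apart. At distance $r/3$ from each of them, $H$ has dropped by at least $gr^2/36$.

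Fix a stiff point $\sigma$ and a fine grid of overlaps in $[-\delta,\cos r]$. Any other stiff point $\sigma'$ with $\sigma\cdot\sigma'\ge-\delta$ is close to a section $\{x\cdot\sigma=q\}$ of the sphere, with $q$ in the grid.

Maximize $H$ over the part of this section within distance $r/3$ of $\sigma'$. For a fine enough grid, the maximum is interior and is at least $H(\sigma')-\delta$. Distinct points $\sigma'$ give distinct local maxima.

Now use (S8), Markov's inequality, and the continuity of $\Phi$ at zero. Typically, $\sigma$ has at most $L=e^{N(\Sigma+\delta_1)}$ stiff points at overlap at least $-\delta$, itself included. Here $\delta_1>0$ tends to zero with $\delta$.

*The count.* Let $Z$ be the number of stiff points with this property. For $\eta'$ small enough, typicality gives $\mathbb EZ\ge e^{N\Sigma-o(N)}$.

The squared norm of the sum of these $Z$ vectors is at most $Z[L-\delta(Z-L)]$. Since it is nonnegative, $Z\le2L/\delta$ in every sample. Hence the event that $Z\ge\mathbb EZ/2$ and (U1) holds has probability at least $e^{-3\delta_1N}$.

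By Gaussian isoperimetry, with high probability the couplings lie within distance $4\sqrt{\delta_1N}$ of this event. Such a displacement changes $H$ on the sphere by at most $4\sqrt{\delta_1}$.

The constants $g$ and $r$ do not depend on $\delta$. For small $\delta$, each of the disjoint balls of radius $r/3$ therefore still contains a local maximum. Its depth is within $\eta'+4\sqrt{\delta_1}\le\eta$ of $u$. ∎

#### 2. Proof of Proposition 3

At the threshold of the pure 3-spin model, $\chi^2=y^2=y\chi=\frac12$ and $\Sigma=\frac12\log2-\frac13>0$. Moreover,
$$
2\Phi(q)=\tfrac12q^2+\tfrac43q^3-\tfrac32q^4+\tfrac13q^6-\log(1+q^2).
$$
On $[0,1]$ we have $\log(1+x)\ge x-x^2/2+4x^3/21$. Indeed, the difference first increases and then decreases, and it is nonnegative at both ends. Therefore
$$
2\Phi(q)\le-q^2\left[\frac{3-8q+6q^2}{42}+\frac{(1-q)^3(3+q)}7\right]\le-\frac{q^2}{126}.
$$

In both families of Proposition 3, $\beta P\to0$. Uniformly on $[0,1)$,
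$$
|a-q^2|\le\beta q^2,\qquad |\xi(q)-q^3/3|\le\beta q^3,\qquad |R-1-q^2|\le2\beta Pq^4 .
$$
So $\Phi$ differs from the pure expression by at most $C(\beta P+|\chi-2^{-1/2}|)\,q^2$. The lemma applies for large $P$ and $\epsilon_0$ near the threshold.

For $\beta=3/(P-3)^2$ we have $v\to3$ and $\mu(\mu-1)\to2$, which is case (a). The choice $\beta=1/(P-3)^2$ satisfies the hypothesis of (c). ∎

### F. Minima with no saddle below the threshold

We prove Theorem 4. In this section $o_P(1)$ denotes a quantity that is independent of $N$ and vanishes as $P\to\infty$.

#### 1. Choice of the model

Let $H_0$ be the pure field, with covariance $x^p/p$. Write $u_0(\chi)$ and $\Sigma_0$ for its depth and complexity from (1). Its threshold depth is $u_{\rm pure}=2\sqrt{p-1}/p$.

By [10,11], its maximum converges to $u_{\rm gs}=u_0(\chi_{\rm gs})>u_{\rm pure}$, the zero of $\Sigma_0$. For $u_{\rm pure}<u<u_{\rm gs}$, with high probability it has $e^{N\Sigma_0(u)+o(N)}$ stationary points of depth at least $u$.

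Let $C_0$ bound, with high probability, the third derivative of $H_0$ along unit-speed geodesics. Set
$$
g=\tfrac p4(u_{\rm gs}-u_{\rm pure}),\qquad r=\min\left\{\tfrac g{2C_0},\tfrac12\right\},\qquad B=\min\left\{\tfrac{gr^2}{16},\tfrac gp\right\}.
$$
Choose $\mu\in(p-1,\chi_{\rm gs}^{-2})$ so that $u_\infty=u_0(\mu^{-1/2})$ lies in $(u_{\rm gs}-B,u_{\rm gs})$.

The model $\xi_P$ has $\xi_P''(1)=\mu$ and $\xi_P(1)\to1/p$. Its threshold depth $u_{\rm th}$ therefore tends to $u_\infty$, and we put $\epsilon_\infty=-u_\infty$. As observed in [9], the curve (1) does not involve $\mu$. So $\Sigma_P\to\Sigma_0$ locally uniformly on $(u_\infty,\infty)$.

#### 2. Size of the perturbation

Write $H=\sqrt{1-\beta}\,H_0+W$, and let $\|W\|$ be the supremum of $|W|$ on the sphere. Since $W$ is homogeneous of degree $P$, Banach's theorem on symmetric tensors gives $\|\nabla^kW\|\le P^k\|W\|$ on the unit ball.

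Thus $\|W\|$ is at most twice the maximum of $|W|$ on a $1/(2P)$-net, which can be chosen with at most $(5P)^N$ points. The pointwise variance is $\beta/(PN)$. With high probability, $\|W\|\le C\sqrt{\log P}/P\le1$.

The tangential gradient of $W$ is then $3P^2$-Lipschitz. At a fixed point, its coordinates are independent with variance $\beta/N$. A union bound on a $P^{-3}$-net shows that its norm is everywhere at most $C\sqrt{\beta\log P}+3/P$.

Hence, with high probability, $H-H_0$ and its tangential gradient are uniformly $o_P(1)$.

#### 3. Irregular stationary points

Let $G_0$ be the matrix $G$ of the field $H_0$. Call a stationary point of $H$ *regular* if it is a local maximum of $H$ and
$$
G_0\preceq2\sqrt{p-1}+g .\tag{S9}
$$

Let $u$ range over a compact subset of $(u_\infty,\infty)$. There is $g_1>0$ such that $\lambda(u')\ge2\sqrt\mu+2g_1$ for all $u'\ge u$ and large $P$. An irregular point of depth $u'$ must then satisfy one of the following:

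- $|\lambda-\lambda(u')|>g_1$;
- the top eigenvalue of $G$ is at least $2\sqrt\mu+g_1$;
- (S9) fails.

The first case costs $c_\mu g_1^2$ in (S4). The conditioning does not affect $G$ or $G_0$, so the other two cases have probability at most $e^{-cN}$, with $c$ independent of $P$. Integrating (S3) over $u'\ge u$ gives
$$
\mathbb E\,\#\{\text{irregular points of depth}\ge u\}\le e^{N(\Sigma_P(u)-c_1)+o(N)} .\tag{S10}
$$
The constant $c_1>0$ does not depend on $P$, or on $u$ in the compact set.

#### 4. The component of a regular point

Let $u_1=-\epsilon_1$, and let $\sigma$ be regular with $H(\sigma)\ge u_1$. The Riemannian Hessian of $H_0$ at $\sigma$ is $G_0-pH_0(\sigma)$. It is at most $-g$ for large $P$, because $pu_\infty>2\sqrt{p-1}+3g$.

Along a geodesic from $\sigma$, the second derivative of $H_0$ is thus at most $-g/2$ up to distance $r$. By Sec. F2, the derivative of $H$ at distance $t\le r$ is at most $o_P(1)-gt/2$. This has two consequences.

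First, every stationary point of $H$ in this ball is within distance $o_P(1)$ of $\sigma$. Its depth is at least $u_1-o_P(1)$.

Second, on the boundary of the ball,
$$
H\le u_{\rm gs}-gr^2/4+o_P(1)<u_{\rm th}-2B .
$$
So the component of $\sigma$ in $\{H\ge u_{\rm th}-B\}$ lies inside the ball.

By Morse theory, a component with $k$ local maxima contains at least $k-1$ saddles. If it contains two or more stationary points, at least a third of them are therefore irregular.

Fix a small $\kappa>0$, and sum over components. For large $P$, the number of nonsolitary points of depth at least $u_1$ is at most four times the number of irregular points of depth at least $u_1-\kappa$. By (S10) and Markov's inequality, with high probability it is at most
$$
e^{N(\Sigma_0(u_1-\kappa)-c_1/2)} .\tag{S11}
$$

#### 5. Comparison with the total number

With high probability, $H_0$ has $e^{N\Sigma_0(u_1+\kappa)+o(N)}$ stationary points of depth at least $u_1+\kappa$. By (S1) and Cauchy–Schwarz, all but an exponentially small fraction of them satisfy (S9).

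The geodesic estimate of Sec. F4 applies to these points. They are at least $r$ apart, and $H_0$ drops by at least $gr^2/36$ at distance $r/3$ from each. For large $P$, each of these disjoint balls contains a local maximum of $H$ of depth at least $u_1$.

Choose $\kappa$ so that $\Sigma_0(u_1-\kappa)-\Sigma_0(u_1+\kappa)<c_1/4$. Then (S11) is an exponentially small fraction of the total.

Finally, repeat the argument with $u_1$ so close to $u_{\rm gs}$, and $\kappa$ so small, that $\Sigma_0(u_1-\kappa)<c_1/2$. The bound (S11) is now less than one. Every stationary point of depth at least $u_1$ is then solitary, including every global maximum of $H$. ∎

### G. One-step structure of the ground states

The models in Proposition 3 and Theorem 4 satisfy $\xi_P\to x^p/p$ uniformly on $[0,1]$, and $\lim\xi_P''(1)<\chi_{\rm gs}^{-2}$. By (1), $\Sigma_P$ has a zero $\chi=\chi_P$ that converges to $\chi_{\rm gs}$. We show that the one-step function $\phi(x)=\chi+y(1-x)$ minimizes (S6), with zero field.

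Define
$$
U(x)=\int_0^x\!\!\int_0^s\phi(t)^{-2}\,dt\,ds-\xi_P(x).
$$
Direct integration gives $U(0)=U'(0)=U'(1)=0$ and $U(1)=2\Sigma_P/y^2=0$.

Suppose $U\ge0$. By convexity, replacing $\phi$ by any admissible $\tilde\phi$ increases the functional by at least
$$
-\frac12\int_0^1U''\,(\tilde\phi-\phi)=-\frac12\int_0^1U\,d\tilde\phi'\ge0 .
$$
It remains to check that $U\ge0$.

In the pure model, $U''$ has the sign of $(\xi'')^{-1/2}-\phi$. This function is strictly convex and is positive near both ends of $(0,1]$. Since $\int_0^1U''=0$, the signs of $U''$ are $+,-,+$. Thus $U'$ is first positive and then negative, and $U>0$ on $(0,1)$.

For the perturbed models, $\xi_P''(x)\le\xi_P''(1)\,x$. Together with $\lim\xi_P''(1)<\chi_{\rm gs}^{-2}$, this gives $U''>0$ on neighborhoods of $0$ and $1$ that do not depend on $P$. So $U\ge0$ there. On the remaining compact interval, positivity follows from uniform convergence. This completes the proofs of Proposition 3 and Theorem 4. ∎
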